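\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Yt}{\widetilde Y}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{A Short Proof of Wong--Zakai Convergence\\ for Stochastic Volterra Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Wong--Zakai theorem of \citet{LJP} for stochastic Volterra integral equations (SVIEs), including the mean-square bound of order $h\log(2T/h)$ and almost sure uniform convergence. On each mesh interval, the approximating solution is expanded around the solution whose noise is stopped at the left endpoint. The two paths have the same past, so the memory cancels exactly. No uniform moment bound for the approximations is needed, and their memory terms are never differentiated. The same argument covers every absolutely continuous diffusion kernel with a square-integrable derivative.
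\end{abstract}

\section{Introduction}

In a stochastic Volterra equation, noise received in the past keeps moving the state through a kernel. This complicates Wong--Zakai approximation, in which Brownian motion is replaced by its polygonal interpolation. Even over one mesh interval, the increment of the approximating solution involves its entire history.

This paper revisits the main theorem of \citet[Theorem~2.1]{LJP}, which concerns the equation
\[
Y_t=y_0+\int_0^t\phi_0(t-s)b(Y_s)\,ds+\int_0^t\phi(t-s)\sigma(Y_s)\circ dB_s .
\]
They proved that its Wong--Zakai approximation $Y^n$ with mesh $h$ satisfies
\[
\E\sup_{t\le T}|Y^n_t-Y_t|^2\le Ch\log(2T/h),
\]
and they based a neural operator approximation theorem on this estimate. Their proof expands $\sigma(Y^n)$ around its value at the last mesh point, which leaves the memory in the remainder. To control it, they differentiate the memory using the bounded variation of $\phi'$, prove moment bounds uniform in $n$ by an absorption argument, and pass to the limit through an intermediate Euler-type integral.

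The present proof does without these three steps. First, we expand around the solution that receives no noise after the last mesh point. It differs from $Y^n$ by at most a deterministic multiple of the current Brownian increment, however large the past has been. Second, we evaluate the quadratic term at the limit $Y$, so that time regularity is needed only for $Y$. A single one-step lemma and Gronwall's inequality then give the rate. Third, the hypothesis $\phi'\in BV$ becomes unnecessary, and we assume only $\phi'\in L^2$.

Two lines of earlier work are relevant. The first is the approximation theory that began with \citet{WZ}; see \citet[Chapter~VI]{IW} for the classical expansion on mesh intervals. Volterra equations with fractional Brownian kernels were treated by \citet{Tudor} and \citet{XZ}. For regular path-dependent Volterra equations with sublinear drift, \citet{Kalinin} obtained every order below $1/2$ for a delayed, adapted interpolation. We use the semimartingale decomposition given by the stochastic Fubini theorem, as in that paper and in \citet{Protter}. The integration by parts, the stability estimate, the Picard construction, the centering of the quadratic term and the tail estimate below are standard devices that also appear in \citet{LJP}.

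The second line concerns expansion around a path determined by the past. In Wong--Zakai theorems for semilinear evolution equations with bounded drift, \citet{Nakayama} and \citet{NT} expand around the free semigroup evolution from the last mesh point. This is the closest antecedent of our stopped solution, which also incorporates the nonlinear drift. For Volterra equations, the contribution of the past to the future path is the auxiliary process of \citet{VZ}, and \citet{DYJ} expand around the shifted history to estimate weak errors. The splitting of a one-step error into a martingale difference and a smaller remainder follows Milstein's mean-square convergence theorem \citep[Chapter~1]{MT}. None of these convergence theorems is invoked here. The proof uses only basic stochastic calculus.

Section~\ref{sec:WZ} states and proves the theorem and then compares the two arguments. Section~\ref{sec:con} concludes.

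\section{Wong--Zakai Approximation}\label{sec:WZ}

\subsection{Stochastic Volterra Equations}

Let $B$ be an $m$-dimensional Brownian motion relative to a filtration $(\F_t)$ that satisfies the usual conditions. Fix $T>0$ and $y_0\in\R^d$, and assume that
\begin{equation}\label{eq:ass}
\begin{gathered}
\phi_0\in W^{1,1}(0,T;\R),\qquad \phi\in W^{1,2}(0,T;\R^{d\times d}),\\
b:\R^d\to\R^d\ \text{is Lipschitz},\qquad \sigma\in C_b^2(\R^d;\R^{d\times m}).
\end{gathered}
\end{equation}
The kernels are identified with their absolutely continuous representatives. The last condition means that $\sigma$, $D\sigma$ and $D^2\sigma$ are continuous and bounded. The hypotheses of \citet{LJP} are \eqref{eq:ass} with $\phi'\in L^2$ strengthened to $\phi'\in BV$.

We write $\sigma_1,\dots,\sigma_m$ for the columns of $\sigma$, $|\cdot|$ for the Euclidean and Frobenius norms, and $\norm{y}_t:=\sup_{s\le t}|y_s|$. The letter $C$ denotes deterministic constants that depend only on $T,y_0,d,m$ and the data in \eqref{eq:ass}.

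The limiting equation is the Stratonovich equation
\begin{equation}\label{eq:strat}
Y_t=y_0+\int_0^t\phi_0(t-s)b(Y_s)\,ds+\int_0^t\phi(t-s)\sigma(Y_s)\circ dB_s,\qquad 0\le t\le T.
\end{equation}
For $n\ge0$, put $h_n:=T2^{-n}$. Let $B^n$ agree with $B$ at the multiples of $h_n$ and be affine between them. Replacing $B$ by $B^n$ gives the pathwise equation
\begin{equation}\label{eq:approx}
Y^n_t=y_0+\int_0^t\phi_0(t-s)b(Y^n_s)\,ds+\int_0^t\phi(t-s)\sigma(Y^n_s)\,dB^n_s,\qquad 0\le t\le T.
\end{equation}

\begin{theorem}[Wong--Zakai convergence]\label{thm:main}
Assume \eqref{eq:ass}.
\begin{enumerate}
\item Equation \eqref{eq:strat} has exactly one solution $Y$ among continuous adapted semimartingales with $\E\norm{Y}_T^2<\infty$.
\item For every $n$, equation \eqref{eq:approx} has exactly one continuous pathwise solution $Y^n$.
\item For every $n\ge0$,
\begin{equation}\label{eq:rate}
\E\norm{Y^n-Y}_T^2\le Ch_n\log\Bigl(\frac{2T}{h_n}\Bigr).
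\end{equation}
In addition, $\norm{Y^n-Y}_T\to0$ almost surely.
\end{enumerate}
\end{theorem}

\subsection{Convolution Estimates and Well-Posedness}

For continuous $\R^d$-valued paths $y$ and $z$ with $z_0=0$, define the continuous path
\[
\Phi(y,z)_t:=y_0+\int_0^t\phi_0(t-s)b(y_s)\,ds+\phi(0)z_t+\int_0^t\phi'(t-s)z_s\,ds .
\]
If $z$ is a semimartingale or has finite variation, the last two terms equal $\int_0^t\phi(t-s)\,dz_s$, by integration by parts. The factor $\phi(t-\cdot)$ is continuous and of finite variation, so it contributes no covariation. Thus \eqref{eq:strat} and \eqref{eq:approx} read
\[
Y=\Phi\Bigl(Y,\int_0^\cdot\sigma(Y)\circ dB\Bigr),\qquad
Y^n=\Phi\Bigl(Y^n,\int_0^\cdot\sigma(Y^n)\,dB^n\Bigr).
\]
Since $\phi_0$ is bounded and $\phi'$ is integrable,
\begin{equation}\label{eq:lip}
\norm{\Phi(y,z)-\Phi(\hat y,\hat z)}_t\le C\int_0^t\norm{y-\hat y}_s\,ds+C\norm{z-\hat z}_t .
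\end{equation}
Gronwall's inequality turns this into the stability estimate
\begin{equation}\label{eq:stab}
\norm{y-\hat y}_t\le C\norm{z-\hat z}_t
\qquad\text{whenever } y=\Phi(y,z)\text{ and }\hat y=\Phi(\hat y,\hat z).
\end{equation}

Let $w$ be a deterministic $\R^m$-valued path that is continuous and affine on each mesh interval. By \eqref{eq:lip}, the map $\Gamma y:=\Phi(y,\int_0^\cdot\sigma(y)\,dw)$ satisfies
\[
\norm{\Gamma y-\Gamma\hat y}_t\le C_w\int_0^t\norm{y-\hat y}_s\,ds
\]
with a constant $C_w$ depending on $w$. Its $r$th iterate has Lipschitz constant at most $(C_wT)^r/r!$. Hence, on every interval $[0,t]$, the Picard iterates converge to a unique fixed point, which we call the \emph{solution driven by $w$}. The iterates starting from $y_0$ are continuous functions of the mesh increments of $w$, so the solution is a Borel function of these increments. Taking $w=B^n$ proves part~2 of the theorem.

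For part~1, introduce the bounded Lipschitz function $\rho$ and, for continuous adapted $U$, the process $Z(U)$:
\[
\rho(x):=\frac12\sum_{j=1}^mD\sigma_j(x)\phi(0)\sigma_j(x),\qquad
Z(U)_t:=\int_0^t\sigma(U_s)\,dB_s+\int_0^t\rho(U_s)\,ds .
\]

\begin{proposition}\label{prop:wp}
Part~1 of Theorem~\ref{thm:main} holds. The solution satisfies $Y=\Phi(Y,Z(Y))$ and
\begin{equation}\label{eq:holder}
\E|Y_t-Y_s|^2\le C|t-s|,\qquad s,t\in[0,T].
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the Banach space of continuous adapted processes with $\E\norm{U}_T^2<\infty$. By \eqref{eq:lip}, Doob's inequality and the It\^o isometry, $\Psi U:=\Phi(U,Z(U))$ maps $\mathcal S$ into itself, and
\[
\E\norm{\Psi U-\Psi\hat U}_t^2\le C\int_0^t\E\norm{U-\hat U}_s^2\,ds .
\]
As above, an iterate of $\Psi$ is a contraction, so $\Psi$ has a unique fixed point $Y\in\mathcal S$.

Now suppose that $U\in\mathcal S$ and $U=\Phi(U,z)$, where $z-\int_0^\cdot\sigma(U)\,dB$ is continuous, adapted and of finite variation. Insert $\phi(t-s)=\phi(0)+\int_s^t\phi'(u-s)\,du$ into $\int_0^t\phi(t-s)\,dz_s$, treat $\phi_0$ in the same way, and interchange the integrals. This gives
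\begin{equation}\label{eq:semi}
\begin{aligned}
U_t&=y_0+\phi(0)z_t+\int_0^tv_u\,du,\\
v_u&:=\phi_0(0)b(U_u)+\int_0^u\phi_0'(u-s)b(U_s)\,ds+\int_0^u\phi'(u-s)\,dz_s .
\end{aligned}
\end{equation}
For the It\^o part we used the stochastic Fubini theorem \citep{Veraar}: the $du$ and $dB_s$ integrals of a Borel$\,\otimes\,$predictable integrand $G(u,s)$ commute if $\E\int_0^T\!\int_0^T|G|^2\,ds\,du<\infty$. It applies to $G(u,s)=\mathbf 1_{\{s<u\}}\phi'(u-s)\sigma(U_s)$ because $\phi'\in L^2$.

By \eqref{eq:semi}, $U$ is a semimartingale with $d[U,B^j]_s=\phi(0)\sigma_j(U_s)\,ds$. It\^o's formula then gives $\frac12\sum_jd[\sigma_j(U),B^j]_s=\rho(U_s)\,ds$, that is,
\[
\int_0^\cdot\sigma(U)\circ dB=Z(U).
\]
The choice $U=Y$, $z=Z(Y)$ shows that $Y$ is a semimartingale solution of \eqref{eq:strat}. If $U\in\mathcal S$ is any semimartingale solution, the choice $z=\int_0^\cdot\sigma(U)\circ dB$ shows that $U=\Psi U$, and so $U=Y$.

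Finally, take $U=Y$ and $z=Z(Y)$ in \eqref{eq:semi}. The first two terms of $v_u$ are bounded by $C(1+\norm{Y}_T)$, and the third has second moment at most $C\norm{\phi'}_{L^2}^2$. Thus $\E|v_u|^2\le C$. Since also $\E|z_t-z_s|^2\le C|t-s|$, we obtain \eqref{eq:holder}.
\end{proof}

\subsection{A Stopped Comparison on Each Mesh Interval}

Fix $n$, and write $h=h_n$, $N=T/h$, $t_k=kh$ and $I_k=[t_k,t_{k+1}]$. Set
\[
Z^n:=\int_0^\cdot\sigma(Y^n)\,dB^n,\qquad H:=Z^n-Z(Y),\qquad \Err(t):=\E\norm{H}_t^2 .
\]
The nondecreasing function $\Err$ is finite because $\sigma$ and $\rho$ are bounded. By \eqref{eq:stab},
\begin{equation}\label{eq:YbyH}
\E\norm{Y^n-Y}_t^2\le C\Err(t).
\end{equation}

\begin{lemma}\label{lem:step}
For $0\le k<N$, there is a decomposition $H_{t_{k+1}}-H_{t_k}=\mu_k+r_k$ such that $\mu_k$ is $\F_{t_{k+1}}$-measurable, $\E[\mu_k\mid\F_{t_k}]=0$, and
\[
\E|\mu_k|^2+h^{-1}\E|r_k|^2\le C\int_{I_k}\bigl(h+\Err(s)\bigr)\,ds .
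\]
\end{lemma}

\begin{proof}
Put $\Delta:=B_{t_{k+1}}-B_{t_k}$, $R:=|\Delta|$ and $x:=Y_{t_k}$. Then $\E R^{2p}\le Ch^p$ for $p=1,2,3$. Throughout the proof, $s$ ranges over $I_k$.

Let $\Yt$ be the solution driven by the stopped path $B^n_{\cdot\wedge t_k}$. The whole path $\Yt$ is $\F_{t_k}$-measurable. By uniqueness, it coincides with $Y^n$ on $[0,t_k]$, and therefore $\Yt=\Phi(\Yt,Z^n_{\cdot\wedge t_k})$. Since $|Z^n_s-Z^n_{t_k}|\le CR$, estimate \eqref{eq:stab} shows that $\delta:=Y^n-\Yt$ satisfies
\begin{equation}\label{eq:delta}
|\delta_s|\le CR .
\end{equation}
The random variable
\[
a:=\frac1h\int_{I_k}|\Yt_s-x|\,ds
\]
is $\F_{t_k}$-measurable, hence independent of $R$. We have $|\Yt_s-x|\le CR+|Y^n_s-Y_s|+|Y_s-x|$. Jensen's inequality, \eqref{eq:YbyH} and \eqref{eq:holder} therefore give
\begin{equation}\label{eq:a}
h\,\E a^2\le C\int_{I_k}\bigl(h+\Err(s)\bigr)\,ds .
\end{equation}

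When we subtract the equations for $Y^n$ and $\Yt$, the integrals over $[0,t_k]$ cancel:
\[
\delta_s=\int_{t_k}^s\phi_0(s-u)\bigl[b(Y^n_u)-b(\Yt_u)\bigr]\,du
+\frac1h\int_{t_k}^s\phi(s-u)\sigma(Y^n_u)\Delta\,du .
\]
By \eqref{eq:delta}, the first integral is bounded by $ChR\le C\sqrt h\,R$. In the second, $|\phi(s-u)-\phi(0)|\le\norm{\phi'}_{L^2}\sqrt h$ and $|\sigma(Y^n_u)-\sigma(x)|\le C(R+|\Yt_u-x|)$. Hence
\begin{equation}\label{eq:first}
\Bigl|\delta_s-\frac{s-t_k}{h}\,\phi(0)\sigma(x)\Delta\Bigr|\le CR\,(\sqrt h+R+a).
\end{equation}
Moreover, $\sigma_j(Y^n_s)-\sigma_j(\Yt_s)=\int_0^1D\sigma_j(\Yt_s+\theta\delta_s)\delta_s\,d\theta$ and $D\sigma_j$ is Lipschitz, so
\begin{equation}\label{eq:second}
\bigl|\sigma_j(Y^n_s)-\sigma_j(\Yt_s)-D\sigma_j(x)\delta_s\bigr|\le CR\,(R+|\Yt_s-x|).
\end{equation}
Substitute \eqref{eq:first} into \eqref{eq:second}, average over $s\in I_k$, multiply by $\Delta^j$ and sum over $j$. Since $(s-t_k)/h$ has average $1/2$, the result is
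\begin{equation}\label{eq:exp}
Z^n_{t_{k+1}}-Z^n_{t_k}=\bar\sigma\Delta+Q+r,\qquad |r|\le CR^2(\sqrt h+R+a),
\end{equation}
where
\[
\bar\sigma:=\frac1h\int_{I_k}\sigma(\Yt_s)\,ds,\qquad
Q:=\frac12\sum_{i,j=1}^mD\sigma_j(x)\phi(0)\sigma_i(x)\,\Delta^i\Delta^j .
\]
Subtracting the increment of $Z(Y)$, we obtain $H_{t_{k+1}}-H_{t_k}=\mu_k+r_k$ with
\[
\mu_k:=\int_{I_k}\bigl[\bar\sigma-\sigma(Y_s)\bigr]\,dB_s+Q-h\rho(x),\qquad
r_k:=r+\int_{I_k}\bigl[\rho(x)-\rho(Y_s)\bigr]\,ds .
\]
The matrix $\bar\sigma$ is bounded and $\F_{t_k}$-measurable, and $\E[Q\mid\F_{t_k}]=h\rho(x)$. Thus $\mu_k$ is $\F_{t_{k+1}}$-measurable and has conditional mean zero.

We have $|\bar\sigma-\sigma(Y_s)|\le C(a+|Y_s-x|)$ and $|Q|\le CR^2$. The It\^o isometry, \eqref{eq:holder} and the independence of $a$ and $R$ yield
\[
\E|\mu_k|^2\le Ch\,(h+\E a^2),\qquad \E|r_k|^2\le Ch^2(h+\E a^2).
\]
The lemma now follows from \eqref{eq:a}.
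\end{proof}

\subsection{Completion of the Proof}

To pass from mesh points to all times, consider the martingale $M:=(B,\int_0^\cdot\sigma(Y)\,dB)$, which has $\ell:=m+d$ coordinates, and set
\[
W:=\max_{k<N}\,\sup_{s\in I_k}|M_s-M_{t_k}| .
\]
We use the exponential inequality \citep[Chapter~IV, (3.16)]{RY}: if a real continuous martingale $L$ starts at zero and has quadratic variation bounded by a constant $\kappa$, then $\mathbb P(\sup|L|>\lambda)\le2e^{-\lambda^2/(2\kappa)}$. Each coordinate of $M$ has quadratic variation at most $ch$ over $I_k$, where $c:=1+\sup|\sigma|^2$. A union bound gives $\mathbb P(W^2>\lambda)\le\min\{1,2\ell Ne^{-\lambda/(2\ell ch)}\}$, and integration in $\lambda$ gives
\begin{equation}\label{eq:W}
\E W^2\le2\ell ch\bigl(1+\log(2\ell N)\bigr)\le Ch\log(2N).
\end{equation}

Since $\sigma$ and $\rho$ are bounded, $|H_s-H_{t_k}|\le C(W+h)$ for $s\in I_k$. For $t\le T$ and $K:=\lfloor t/h\rfloor$, it follows that
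\[
\norm{H}_t\le\max_{i\le K}\Bigl|\sum_{k<i}\mu_k\Bigr|+\sum_{k<K}|r_k|+C(W+h).
\]
Apply Doob's inequality to the first term and the Cauchy--Schwarz inequality to the second. Using $N=T/h$, Lemma~\ref{lem:step} and \eqref{eq:W}, we find
\begin{align*}
\Err(t)&\le C\sum_{k<K}\bigl(\E|\mu_k|^2+N\,\E|r_k|^2\bigr)+Ch\log(2N)\\
&\le C\int_0^t\Err(s)\,ds+Ch\log(2N).
\end{align*}
By Gronwall's inequality, $\Err(T)\le Ch\log(2N)$. In view of \eqref{eq:YbyH}, this proves \eqref{eq:rate}.

The right-hand side of \eqref{eq:rate} is summable in $n$. The series $\sum_n\norm{Y^n-Y}_T^2$ therefore has finite expectation, and its terms tend to zero almost surely. Theorem~\ref{thm:main} is proved.\qed

\medskip
The almost sure rate in \citet[Corollary~2.6]{LJP} follows in the same way.

\begin{corollary}
If $0<\alpha<1/2$, then $h_n^{-\alpha}\norm{Y^n-Y}_T\to0$ almost surely.
\end{corollary}

\begin{proof}
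By \eqref{eq:rate}, the series $\sum_nh_n^{-2\alpha}\norm{Y^n-Y}_T^2$ has finite expectation.
\end{proof}

\subsection{How the Memory Drops Out}

The difference between the two proofs can be read from the decomposition
\[
Y^n_s-Y^n_{t_k}=\delta_s+(\Yt_s-Y^n_{t_k}),\qquad s\in I_k .
\]
The first term is the response to the current Brownian increment. The second is the motion caused by the drift and by earlier noise.

In \citet[Lemma~2.5]{LJP}, the drift and memory are multiplied by $\Delta$ and placed in a remainder that is summed in absolute value. They must then be shown to move by only $O(h)$ in $L^2$ over a mesh interval. This is the purpose of the pathwise derivative bounds in their Lemmas~2.2 and~2.3, which involve the total variation of $\phi'$. Those bounds contain the running supremum of $Z^n$, which in turn calls for the uniform moment estimates of their Section~2.4.

In \eqref{eq:exp}, the same motion stays inside the $\F_{t_k}$-measurable coefficient $\bar\sigma$, so its first-order contribution is a martingale difference. It is then enough that $\Yt$ stays within $O(\sqrt h)$ of $Y_{t_k}$ in $L^2$, up to the error being estimated. That is the content of \eqref{eq:a}, which comes from the triangle inequality. The memory is differentiated only for the limiting equation, in \eqref{eq:semi}, where it is an It\^o integral.

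As a result, Theorem~\ref{thm:main} also covers kernels with unbounded derivative, such as $\phi(t)=1+t^\beta$ with $d=1$ and $1/2<\beta<1$.

\section{Conclusion}\label{sec:con}

This paper proves the Wong--Zakai theorem of \citet{LJP} in full, with the same rate, for every dyadic mesh and under a weaker condition on the diffusion kernel. After the standard well-posedness argument, the proof consists of one comparison with a stopped solution and a martingale estimate closed by Gronwall's inequality. The comparison removes the memory and the growth of the drift at the same time, so a priori estimates for the approximating solutions are not required.

\end{document}
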